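# Optimal Online and Private Learning of Polynomial Models with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns learning with a class

$$\mathcal F=\{f_\theta:\mathcal X\to[-1,1]\mid \theta\in\Theta\},\qquad \Theta\subseteq\mathbb R^k,$$

where $f_\theta(x)$ is a polynomial of degree at most $D$ in $\theta$ for each input $x$. Low-rank tensors, tensor networks, polynomial networks and linear attention all have this form. The sets $\mathcal X$ and $\Theta$ are arbitrary, so only the predictions are bounded and the weights are not. The batch complexity of such a class is known to be $\mathcal O(k\log(eD))$. For online and private learning, the available general bounds involve the size of the weights or an ambient dimension, and can be quadratic in $k$. We remove this gap. We prove that $\mathcal F$ has a $\gamma$-net in the supremum norm of size $(CD/\gamma)^s$, where $s\le k$ is the dimension of the model and $C$ is universal. The bound is optimal up to $C$, and it holds in every ball of every normed space. With $\kappa=s\log(eD)$, we deduce that the optimal regret for Lipschitz losses is of order $\sqrt{\kappa T}$, and that the optimal excess risk under pure $\varepsilon$-differential privacy is of order $\sqrt{\kappa/n}+\kappa/(n\varepsilon)$.

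## 1 Introduction

Given an input space $\mathcal X$ and arbitrary coefficient functions $c_\alpha:\mathcal X\to\mathbb R$, consider the predictors

$$f_\theta(x)=\sum_{|\alpha|\le D}c_\alpha(x)\,\theta^\alpha,\qquad \theta\in\Theta\subseteq\mathbb R^k. \tag{1}$$

A learner receives examples $(x,y)$ and competes with the best $f_\theta$. The only restriction on the competitors is

$$|f_\theta(x)|\le 1\quad\text{for all }x\in\mathcal X,\ \theta\in\Theta. \tag{2}$$

Models of the form (1) include tensor regression (Zhou et al., 2013), tensor network predictors (Stoudenmire and Schwab, 2016), networks with polynomial activations (Kileel et al., 2019), and linear attention (von Oswald et al., 2023). Condition (2) does not bound their weights. For example, a bounded sequence of rank-two tensors can force its rank-one terms to diverge (de Silva and Lim, 2008).

Large weights do no harm in batch learning. Counting sign patterns (Warren, 1968; Goldberg and Jerrum, 1995) bounds the pseudo-dimension by $\mathcal O(k\log(eD))$; see Khavari and Rabusseau (2021) for tensor networks. This argument gives nothing for online or private learning. Thresholds have pseudo-dimension one, yet they can be learned neither online nor privately (Alon et al., 2019). We ask whether the count $k\log(eD)$ nevertheless governs both problems under (1) and (2).

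A small net in the supremum norm would give a positive answer, but the existing constructions fall short.

- Discretizing $\theta$ needs bounds on the weights and on the Lipschitz constant of $\theta\mapsto f_\theta$. Orthogonalization supplies such bounds for tree-shaped tensor formats in the Frobenius norm (Rauhut et al., 2017), but not in general.
- Nets obtained from shattering dimensions grow with the number of inputs (Alon et al., 1997; Aiyer et al., 2026).
- The closest work bounds Euclidean covering numbers of algebraic sets (Vitushkin, 1961; Yomdin and Comte, 2004; Zhang and Kileel, 2023). Let $N$ be the dimension of the linear span of $\mathcal F$. Combined with John's theorem, the estimate of Zhang and Kileel (2023) gives a $\gamma$-net of logarithmic size

$$\mathcal O\big(k\log(D/\gamma)+k\log (eN)\big). \tag{3}$$

To our knowledge, (3) is the best general bound available. Since $N$ can be as large as $\binom{k+D}{k}$, its second term can have order $k^2\log D$.

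We replace (3) by $s\log(D/\gamma)+\mathcal O(s)$, where $s\le k$ is the dimension of the model. This is optimal up to the $\mathcal O(s)$ term. The bound holds in balls of every radius, which leads to online and private rates with no superfluous logarithms. We prove matching lower bounds for each rate. Our results are information-theoretic, and optimality refers to the worst case over models of given dimension and degree.

The analysis is a packing argument in which volume is replaced by leverage. We pull disjoint balls back to the complexified parameter space and construct one weighted space of polynomials there. The leverage scores of this space integrate to its dimension, which is at most $(CD/\gamma)^s$. Every ball receives leverage at least $C^{-s}$, whatever its shape or size in parameter space. The last step uses a convexity theorem of Berndtsson (2006), applied in the manner of Berndtsson and Lempert (2016).

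**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|f\|_\infty=\sup_{x\in\mathcal X}|f(x)|$. The relations $\lesssim$ and $\gtrsim$ hide universal constants. On $\mathbb C^s$, $\|z\|$ is the Euclidean norm and $dz$ is Lebesgue measure. The Chebyshev polynomial of degree $m$ is $\mathsf T_m$. Throughout, $C_0=2^{16}$ and $\kappa=s\log(eD)$.

## 2 Background

We first fix the objects used in the statements and proofs.

**Definition 1** (Polynomial Model). A class $\mathcal F$ of the form (1) is a *polynomial model of degree* $D\ge1$. It is *bounded* if (2) holds. Its *dimension* $s$ is the largest rank of the Jacobian of $\theta\mapsto(f_\theta(x_1),\dots,f_\theta(x_M))$, over all $\theta\in\mathbb R^k$ and all finite lists of inputs.

We always have $s\le k$, and symmetries of the parameterization make $s$ smaller. We assume $s\ge1$, since otherwise $\mathcal F$ has one element.

**Definition 2** (Packing Number). For a subset $\mathcal S$ of a metric space, $\mathrm{Pack}(\mathcal S,\gamma)$ is the largest number of points of $\mathcal S$ with pairwise distances greater than $\gamma$.

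A maximal packing is a $\gamma$-net consisting of points of $\mathcal S$. Function classes carry the distance $\|f-f'\|_\infty$.

**Definition 3** (Sequential Fat-Shattering Dimension). Label each internal node of a complete binary tree of depth $d$ by a pair $(x,v)\in\mathcal X\times\mathbb R$. The tree is $\gamma$-*shattered* if, for every path $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $\sigma_t(f(x_t)-v_t)\ge\gamma/2$ at all nodes of the path. The largest such depth is $\mathrm{sfat}_\gamma(\mathcal F)$.

This quantity characterizes online learnability (Rakhlin et al., 2015).

**Definition 4** (Pure Differential Privacy). A randomized learner is $\varepsilon$-*private* if replacing one training example changes the probability of every output event by a factor of at most $e^\varepsilon$.

**Definition 5** (Bergman Kernel). Let $\mu$ be a measure on $\mathbb C^s$ with a positive continuous density, and let $A^2(\mu)$ be the Hilbert space of entire functions in $L^2(\mu)$. Its *Bergman kernel* on the diagonal is

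$$K_\mu(z)=\max\Big\{|P(z)|^2\ \Big|\ P\in A^2(\mu),\ \int|P|^2d\mu\le1\Big\}.$$

The maximum exists because point evaluation is a bounded functional. For an orthonormal basis $\{e_r\}$ we have $K_\mu(z)=\sum_r|e_r(z)|^2$. Thus $K_\mu(z)$ is the leverage score of $z$, and

$$\int K_\mu\,d\mu=\dim A^2(\mu). \tag{4}$$

An upper semicontinuous function is *plurisubharmonic* (psh) if its restriction to every complex line is subharmonic or identically $-\infty$. Examples are $\log(1+\|z\|^2)$ and $\log\max\{1,|P|\}$ for entire $P$. Sums of psh functions are psh, and so is any continuous supremum of psh functions. We use the following two published results.

**Fact 1** (Berndtsson, 2006, Theorem 1.1, for the domain $\mathbb C\times\mathbb C^s$). Let $\varphi$ be psh on $\mathbb C\times\mathbb C^s$, and let $d\mu_\tau=e^{-\varphi(\tau,z)}dz$. Then $(\tau,z)\mapsto\log K_{\mu_\tau}(z)$ is psh or identically $-\infty$.

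**Fact 2** (see Mumford, 1976). The Euclidean closure of the image of a polynomial map $\mathbb C^k\to\mathbb C^M$ is an irreducible algebraic variety. Its dimension is the largest rank of the Jacobian, and each of its proper closed subvarieties has smaller dimension.

## 3 Covering Numbers for Polynomial Models

We begin with finitely many inputs and then remove this restriction. The theorems are proved in the appendices.

### 3.1 Base Case: Finitely Many Polynomials

It is convenient to allow complex parameters and values that are only nearly real.

**Theorem 1.** Let $0<\gamma\le1$, and let $f_1,\dots,f_M$ be complex polynomials of degree at most $D$ on $\mathbb C^s$. Let $z_1,\dots,z_Q\in\mathbb C^s$. Suppose that every $f_j(z_i)$ is within $\gamma/40$ of the real interval $[-1,1]$, and that

$$\max_{j\in[M]}|f_j(z_i)-f_j(z_{i'})|\ge\gamma\quad\text{for all }i\ne i'.$$

Then $Q\le(C_0D/\gamma)^s$.

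The bound does not involve $M$. In particular, each pair of points may be separated by its own polynomial, and in that case counting sign patterns gives no information.

### 3.2 Extension to General Models

**Theorem 2.** Let $\mathcal F$ be a polynomial model of degree $D$ and dimension $s$. For every $h:\mathcal X\to\mathbb R$ and all $0<\gamma\le r$,

$$\mathrm{Pack}\big(\{f\in\mathcal F\mid\|f-h\|_\infty\le r\},\gamma\big)\le\Big(\frac{C_0Dr}{\gamma}\Big)^s. \tag{5}$$

For $D=1$, this is the classical volumetric bound for subspaces, up to the constant. Table 1 compares (5) with (3) for several architectures.

Table 1: Upper bounds on the logarithmic size of a net at constant scale, up to universal factors, for bounded models with $k$ weights.

| Model | Degree | From (3) | From (5) |
|---|---|---|---|
| CP tensors of order $q$ and side $p$ | $q$ | $kq\log p$ | $k\log q$ |
| Tensor networks on any graph with $q$ cores, each with one open index of size $p$ | $q$ | $kq\log p$ | $k\log q$ |
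| $L$ hidden layers with square activation, inputs in $\mathbb R^d$ | $<2^{L+1}$ | $kdL$ | $kL$ |
| $L$ attention layers $Z\mapsto Z+WZZ^\top W'Z$ on $d\times t$ inputs, linear readout | $3^L$ | $k\min\{k,dt\}L$ | $kL$ |

### 3.3 Extension to General Norms

Every norm is a supremum over the dual unit ball. Taking this ball as $\mathcal X$ in Theorem 2 gives the following.

**Corollary 1.** Let $F$ be a polynomial map of degree at most $D$ from $\mathbb R^k$ to a real normed space, whose derivative has rank at most $s$ everywhere. For every ball $B$ of radius $r\ge\gamma$,

$$\mathrm{Pack}(F(\mathbb R^k)\cap B,\gamma)\le(C_0Dr/\gamma)^s.$$

Hence a member of the model with norm at most one can be stored, to accuracy $\gamma$, in $\lceil s\log_2(C_0D/\gamma)\rceil$ bits. We note two consequences for approximation, each with $0<\gamma<1$.

First, suppose that the model approximates every element of a subset $\mathcal S$ of the unit ball to within $\gamma$. The triangle inequality gives

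$$s\log(2C_0D/\gamma)\ge\log\mathrm{Pack}(\mathcal S,3\gamma).$$

Vitushkin (1961) proved inequalities of this kind for smooth and analytic function classes. Entropy lower bounds for arbitrary compact sets are known when the approximation method is Lipschitz stable (Cohen et al., 2022). Polynomial models need no stability assumption.

Second, let $E\subset\mathbb R^k$ be compact. Apply Theorem 2 with $\Theta=E$ and $f_\theta(q)=q(\theta)$, where $q$ ranges over the real polynomials of degree at most $D$ bounded by one on $E$. We obtain $E'\subseteq E$ with $|E'|\le(C_0D/\gamma)^k$ such that

$$\max_E|q|\le(1-\gamma)^{-1}\max_{E'}|q|\quad\text{whenever }\deg q\le D.$$

Norming sets of size $\mathcal O_k(D^k)$ were constructed for convex bodies by Dai and Prymak (2024). The construction of Bloom et al. (2012) for general compact sets has size $\mathcal O_k((D\log D)^k)$.

## 4 Online Learning for Polynomial Models

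Call a loss $\ell:[-1,1]\times\mathcal Y\to[0,2]$ *Lipschitz* if it is $1$-Lipschitz in its first argument. It need not be convex. In round $t$, the learner chooses a distribution $\pi_t$ on $\mathcal F$, and an adversary then chooses $(x_t,y_t)$. The regret is

$$\sum_{t=1}^T\mathbb E_{f\sim\pi_t}\ell(f(x_t),y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f(x_t),y_t).$$

For the square loss with $y_t\in[-1,1]$, we use the usual protocol in which the learner sees $x_t$ and predicts a number.

**Theorem 3.** Let $\mathcal F$ be a bounded polynomial model of degree $D$ and dimension $s$.

(a) For $0<\gamma\le1$, $\mathrm{sfat}_\gamma(\mathcal F)\le s\log_2(2C_0D/\gamma)$.

(b) For every Lipschitz loss and every $T$, some learner has regret $\lesssim\sqrt{\kappa T}$ on all sequences.

(c) For the square loss and $T\ge s$, some learner has regret $\lesssim s\log(eDT/s)$ on all sequences.

By part (a), the sequential dimension at any fixed scale obeys the same bound as the pseudo-dimension.

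## 5 Private Learning for Polynomial Models

The learner now receives $n$ independent examples from an unknown distribution. We assume that the predictors and the loss are measurable, and write $\mathcal L(f)=\mathbb E\,\ell(f(x),y)$.

**Theorem 4.** Let $\mathcal F$ be a bounded polynomial model of degree $D$ and dimension $s$, and let $\ell$ be Lipschitz. For all $n$ and $\varepsilon>0$, there is an $\varepsilon$-private learner with output $\hat f\in\mathcal F$ such that, for every distribution,

$$\mathbb E\,\mathcal L(\hat f)-\inf_{f\in\mathcal F}\mathcal L(f)\lesssim\sqrt{\frac\kappa n}+\frac{\kappa}{n\varepsilon}.$$

Applying the exponential mechanism (McSherry and Talwar, 2007) to a single net would give an extra logarithm of the accuracy. We avoid it by descending through nested cells. The sensitivity shrinks with the diameter of the cell, while (5) bounds the number of children uniformly over all scales.

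## 6 Lower Bounds

One model shows that Theorems 2–4 are tight. Let $\mathcal X$ consist of the pairs $(b,q)$, where $b\in[s]$ and $q$ is a real univariate polynomial of degree at most $D$ with $|q|\le1$ on $[-1,1]$. Define

$$\mathcal U_{s,D}=\{(b,q)\mapsto q(\theta_b)\mid\theta\in[-1,1]^s\}.$$

This is a bounded polynomial model of degree $D$ and dimension $s$.

**Theorem 5.** The following hold for $\mathcal U_{s,D}$, even if the learner may predict with functions outside the class.

(a) For $0<\gamma<1$, $\mathrm{Pack}(\mathcal U_{s,D},\gamma)\ge(D/(4\gamma))^s$ and $\mathrm{sfat}_\gamma(\mathcal U_{s,D})\gtrsim s\log(eD/\gamma)$.

(b) For $T\ge\kappa$, the minimax regret is $\gtrsim\sqrt{\kappa T}$ under the absolute loss, and $\gtrsim s\log(eDT/s)$ under the square loss.

(c) Under the absolute loss, every $\varepsilon$-private learner has worst-case expected excess risk $\gtrsim\min\{1,\sqrt{\kappa/n}+\kappa/(n\varepsilon)\}$.

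Polynomial dependence on $\theta$ cannot be relaxed to rational dependence. For $f_\theta(x)=\theta/(\theta+x)$ with $\theta,x>0$, the value $f_{9^i}(3\cdot9^j)$ is at least $3/4$ if $i>j$ and at most $1/4$ otherwise. Binary search then gives $\mathrm{sfat}_{1/2}=\infty$. The same happens when $\theta-x$ is clipped to $[-1,1]$, so clipping cannot replace (2).

## A Proof of Theorem 1

Put $\rho=\gamma/2$ and define

$$B_i=\Big\{z\in\mathbb C^s\ \Big|\ \max_{j\in[M]}|f_j(z)-f_j(z_i)|<\rho\Big\},\qquad i\in[Q].$$

These open sets are pairwise disjoint by the triangle inequality. We construct a measure $\mu$, bound its total leverage from above, and bound the leverage of each $B_i$ from below. Counting by comparison with a trace is a classical device in sampling theory (Landau, 1967).

**Part 1: Construct the measure.** Let $m$ be the smallest odd integer with $m\ge6\pi/\gamma$, and let $w=\sin(\pi/(2m))$. Then $m\le21/\gamma$ and $w\le\rho/6$. Define the continuous functions

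$$g_i(z)=\max_{j\in[M]}\ \max_{0\le\lambda\le w/\rho}\big|\mathsf T_m\big(\lambda(f_j(z)-f_j(z_i))\big)\big|.$$

They have four properties.

(P1) There is a finite $A$ such that $g_i(z)\le A(1+\|z\|)^{mD}$ everywhere, and $g_i(z)\le A\|z-z_i\|$ when $\|z-z_i\|\le1$. The second bound uses $\mathsf T_m(0)=0$. The value of $A$ will not enter the final estimate.

(P2) The function $(\tau,z)\mapsto\log\max\{1,e^{\operatorname{Re}\tau}g_i(z)\}$ is psh. Indeed, it is continuous, and it is a supremum of functions $\log\max\{1,|e^\tau P(z)|\}$ with $P$ a polynomial.

(P3) We have $g_i\ge1$ outside $B_i$. For $z\notin B_i$, some $\zeta=f_j(z)-f_j(z_i)$ has $|\zeta|\ge\rho$. Take $\lambda=w/|\zeta|$ and apply Lemma 1(a).

(P4) We have $g_{i'}\le4$ on $B_i$ for all $i,i'$. For $z\in B_i$, each $\zeta=f_j(z)-f_j(z_{i'})$ satisfies

$$|\zeta|\le\rho+2+\gamma/20\le3,\qquad|\operatorname{Im}\zeta|\le\rho+\gamma/20=1.1\rho.$$

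Hence $|\lambda\zeta|\le1/2$ and $|\operatorname{Im}(\lambda\zeta)|\le1.1w$ for every admissible $\lambda$, and Lemma 1(b) applies.

Now set

$$d\nu=\frac{dz}{(1+\|z\|^2)^{s+1}},\qquad d\mu_i=\frac{d\nu}{\max\{1,g_i\}^{4s}},\qquad d\mu=\frac{d\nu}{\max\{1,g_1,\dots,g_Q\}^{4s}}.$$

**Part 2: Bound the total leverage.** Let $a=2smD+1$. By (P1), the density of $\mu$ is at least a positive constant times $(1+\|z\|)^{-2a-2s}$. By Lemma 3, every element of $A^2(\mu)$ is a polynomial of degree at most $a$. Thus (4) gives

$$\int K_\mu\,d\mu\le\binom{s+a}{s}\le\big(e(2mD+2)\big)^s\le\Big(\frac{120D}{\gamma}\Big)^s. \tag{6}$$

**Part 3: Bound the leverage of each ball.** By (P1), (P2) and Lemma 2, there is an entire function $P_i$ with

$$\int|P_i|^2d\mu_i=1,\qquad\int_{\{g_i<1\}}|P_i|^2d\nu\ge\frac12.$$

Since $\mu\le\mu_i$, we have $\int|P_i|^2d\mu\le1$. Therefore $K_\mu\ge|P_i|^2$ everywhere. By (P3), $\{g_i<1\}\subseteq B_i$. By (P4), $\mu\ge4^{-4s}\nu$ on $B_i$. Hence

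$$\int_{B_i}K_\mu\,d\mu\ge4^{-4s}\int_{\{g_i<1\}}|P_i|^2d\nu\ge\frac{1}{2\cdot256^s}. \tag{7}$$

Summing (7) over the disjoint sets $B_i$ and using (6), we get

$$Q\le2\cdot256^s\,(120D/\gamma)^s\le(C_0D/\gamma)^s.\qquad\square$$

## B Proof of Theorem 2

Take $Q\ge2$ functions $f_{\theta_1},\dots,f_{\theta_Q}\in\mathcal F$ within distance $r$ of $h$, with pairwise distances greater than $\gamma$. For each pair, choose an input at which the two functions differ by more than $\gamma$. Call these inputs $x_1,\dots,x_M$, and define the polynomial map

$$q:\mathbb C^k\to\mathbb C^M,\qquad q_j(\theta)=\frac{f_\theta(x_j)-h(x_j)}{r}.$$

The points $q(\theta_i)$ lie in $[-1,1]^M$, and their pairwise $\ell_\infty$ distances exceed $\gamma/r$.

**Part 1: Reduce the number of parameters.** Let $s'$ be the largest rank of the Jacobian of $q$ on $\mathbb R^k$. Then $1\le s'\le s$. A minor that vanishes on $\mathbb R^k$ also vanishes on $\mathbb C^k$, so $s'$ is the largest rank on $\mathbb C^k$ as well.

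Choose a point and $s'$ coordinates whose Jacobian columns are independent there. Freezing the other coordinates at that point gives an affine subspace $\Lambda\cong\mathbb C^{s'}$. By Fact 2, the closures of $q(\Lambda)$ and $q(\mathbb C^k)$ are irreducible varieties of dimension $s'$. The first is contained in the second, so they coincide.

**Part 2: Apply the base case.** By Part 1, we can choose $z_i\in\Lambda$ with $q(z_i)$ arbitrarily close to $q(\theta_i)$. For a sufficiently close choice, the points $z_i$ and the polynomials $q_j|_\Lambda$ satisfy the hypotheses of Theorem 1 at scale $\gamma/r$. Hence

$$Q\le(C_0Dr/\gamma)^{s'}\le(C_0Dr/\gamma)^s.\qquad\square$$

## C Proof of Theorem 3

**Part 1: Bound the sequential dimension.** In a $\gamma$-shattered tree of depth $d$, the functions assigned to two paths differ by at least $\gamma$ at the node where the paths split. So $2^d\le\mathrm{Pack}(\mathcal F,\gamma/2)\le(2C_0D/\gamma)^s$.

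**Part 2: Bound the regret for Lipschitz losses.** We use hierarchical exponential weights, as in Cesa-Bianchi et al. (2017). Take the tree of Lemma 4, with branching at most $B$ and diameters $\delta_j=2^{1-j}$. Stop it at a level $J$ with $\delta_J\le1/T$.

Each leaf always plays its representative. Each internal node runs exponential weights over its children, where a child's loss is the expected loss of that child's current distribution. The node plays the resulting mixture, and the learner plays the distribution of the root.

At a node of level $j$, the children's losses in any round lie in an interval of length $\delta_j$. Exponential weights is unaffected by a common shift of the losses. Its regret to every child is therefore at most $\delta_j\sqrt{T\log(B)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Given $f\in\mathcal F$, sum these bounds along the path to the leaf containing $f$. The regret to $f$ is at most

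$$\sum_{j<J}\delta_j\sqrt{T\log(B)/2}+T\delta_J\le4\sqrt{T\log(B)/2}+1\lesssim\sqrt{\kappa T}.$$

**Part 3: Bound the regret for the square loss.** By Theorem 2, $\mathcal F$ has an $(s/T)$-net of size at most $(C_0DT/s)^s$. On $[-1,1]$, the square loss is $4$-Lipschitz and $1/8$-exp-concave. The exponentially weighted average over the net (Cesa-Bianchi and Lugosi, 2006, Section 3.3) thus has regret at most $8s\log(C_0DT/s)+4s$. $\square$

## D Proof of Theorem 4

Stop the tree of Lemma 4 at a level $J$ with $\delta_J\le1/n$. The tree does not depend on the data. Let $\widehat{\mathcal L}$ be the empirical risk. For a cell $G$, let $S(G)$ be the smallest empirical risk among the representatives of the leaves below or equal to $G$. Set

$$\varepsilon_j=\frac\varepsilon4\Big(\frac34\Big)^j,\qquad\eta_j=\frac{n\varepsilon_j}{2\delta_j}.$$

The learner starts at the root. From a cell of level $j$, it moves to a child $G'$ with probability proportional to $\exp(-\eta_jS(G'))$. It outputs the representative $\hat f$ of the leaf it reaches.

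**Part 1: Bound the privacy loss.** Replace one example, and let $\Delta(f)$ be the change in $\widehat{\mathcal L}(f)$. The Lipschitz property gives

$$|\Delta(f)-\Delta(f')|\le2\|f-f'\|_\infty/n.$$

On a cell of level $j$, all values of $\Delta$ therefore lie in one interval of length $2\delta_j/n$. The changes in the scores of its children lie in that same interval. So each transition probability changes by a factor of at most $\exp(2\eta_j\delta_j/n)=e^{\varepsilon_j}$. Multiplying along a path and using $\sum_j\varepsilon_j\le\varepsilon$ proves privacy.

**Part 2: Bound the empirical excess risk.** The score of a cell is the minimum of its children's scores. A Gibbs distribution with inverse temperature $\eta_j$ on at most $B$ items has expected score within $\log(B)/\eta_j$ of the minimum. Summing over the levels gives

$$\mathbb E\big[\widehat{\mathcal L}(\hat f)-S(\mathcal F)\big]\le\sum_{j<J}\frac{\log B}{\eta_j}\le\frac{16\log B}{n\varepsilon}\sum_{j\ge0}\Big(\frac23\Big)^j=\frac{48\log B}{n\varepsilon}. \tag{8}$$

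**Part 3: Bound the generalization error.** Let $Z=\mathcal L-\widehat{\mathcal L}$, and let $f_\circ$ be the representative of the root. At most $B^{j+1}$ edges join levels $j$ and $j+1$. Along such an edge, the losses of the two representatives differ by at most $\delta_j$ on every example. Hoeffding's maximal inequality gives

$$\mathbb E\max_f|Z(f)-Z(f_\circ)|\le\sum_{j<J}\delta_j\sqrt{\frac{2\log(2B^{j+1})}{n}}\lesssim\sqrt{\frac{\log B}{n}}, \tag{9}$$

where the maximum is over the representatives of leaves.

The best such representative has risk at most $\inf_{\mathcal F}\mathcal L+1/n$. The expected excess risk is thus at most (8), plus twice (9), plus $1/n$. Since $\log B\lesssim\kappa$, the theorem follows. $\square$

## E Proof of Theorem 5

**Part 1: Bound the packing number.** Let $m\ge D/2$ be the largest odd integer not exceeding $D$, and put $w=\sin(\pi/(2m))$. For $0\le u\le w$,

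$$|\mathsf T_m(u)|=\sin(m\arcsin u)\ge2mu/\pi,$$

and $|\mathsf T_m(w)|=1$. Given distinct $t,t'\in[-1,1]$, set $\lambda=\min\{1/2,w/|t-t'|\}$ and $q(u)=\mathsf T_m(\lambda(u-t))$. Then $|q|\le1$ on $[-1,1]$, and

$$|q(t)-q(t')|\ge\min\{1,D|t-t'|/(2\pi)\}.$$

A grid of spacing $7\gamma/D$ in $[-1,1]$ has at least $2D/(7\gamma)\ge D/(4\gamma)$ points. Its $s$-fold product gives the required packing.

**Part 2: Construct a shattered set.** For $D\ge3$, let $t_1,\dots,t_p$ be the zeros of $\mathsf T_p$, where $p=\lfloor(D+1)/2\rfloor$. The classical Hermite–Fejér polynomials

$$H_a(t)=(1-tt_a)\Big(\frac{\mathsf T_p(t)}{p(t-t_a)}\Big)^2$$

have degree at most $D$ and satisfy $H_a(t_{a'})=\mathbf 1\{a=a'\}$. They are nonnegative on $[-1,1]$ and sum to one. For $D\le2$, use $p=2$, the nodes $\pm1$, and the polynomials $(1\pm t)/2$.

In both cases, every sign pattern on the nodes is interpolated by a polynomial of degree at most $D$ bounded by one on $[-1,1]$. Interpolate the first $\lfloor\log_2p\rfloor$ binary digits of the node index, and pair these polynomials with each $b\in[s]$. This gives

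$$V=s\lfloor\log_2p\rfloor\gtrsim\kappa$$

inputs $x_1,\dots,x_V$ on which $\mathcal U_{s,D}$ realizes all of $\{\pm1\}^V$. In particular, $\mathrm{sfat}_\gamma\ge V$.

Binary search on a grid of spacing $\gamma$, using $q(t)=t$ in each coordinate, also gives $\mathrm{sfat}_\gamma\ge s\lfloor\log_2(2/\gamma)\rfloor$. The two bounds together finish (a).

**Part 3: Bound the regret.** Call the input $(1,0)$ with label $0$ the *null example*. Every member of the class has zero loss on it, so it can fill unused rounds. Put $V'=\min\{V,T\}\gtrsim\kappa$.

For the absolute loss, present each of $V'$ shattered inputs $\lfloor T/V'\rfloor$ times, with independent uniform signs as labels. The learner's expected loss is at least one in each of these rounds. The class can match the majority label at every input. By Khintchine's inequality, the expected regret is $\gtrsim V'\sqrt{\lfloor T/V'\rfloor}\gtrsim\sqrt{\kappa T}$.

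For the square loss, presenting each of these inputs once gives expected regret at least $V'$. Alternatively, draw $\theta$ uniformly from $[-1,1]^s$. Present each input $(b,t\mapsto t)$ for $\lfloor T/s\rfloor$ rounds, with labels in $\{\pm1\}$ of mean $\theta_b$. Before the $i$-th presentation, the expected posterior variance of $\theta_b$ is $2/(3(i+1))$. Summing these variances gives expected regret $\gtrsim s\log(eT/s)$. The larger of the two bounds is $\gtrsim s\log(eDT/s)$.

**Part 4: Bound the private risk.** Clipping predictions to $[-1,1]$ cannot increase the loss. For labels in $\{\pm1\}$, the absolute loss is then twice the error of a randomized classifier. The agnostic VC lower bound (Devroye et al., 1996, Chapter 14) gives excess risk $\gtrsim\min\{1,\sqrt{V/n}\}$.

For the privacy term, we use the packing method (Hardt and Talwar, 2010). By the Varshamov–Gilbert bound, there is $\Sigma\subseteq\{\pm1\}^V$ with pairwise Hamming distances at least $V/4$ and $|\Sigma|\ge\max\{2,e^{V/8}\}$. The events

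$$E_\sigma=\Big\{\frac1V\sum_{v=1}^V|\hat f(x_v)-\sigma_v|<\frac14\Big\},\qquad\sigma\in\Sigma,$$

are disjoint. Let $\alpha=\min\{1,V/(200n\varepsilon)\}$. The distribution indexed by $\sigma$ gives mass $\alpha/V$ to each $(x_v,\sigma_v)$ and the remaining mass to the null example. Its optimal risk is zero.

Suppose that the expected excess risk is at most $\alpha/32$ for every $\sigma$. By Markov's inequality, $E_\sigma$ has probability at least $7/8$ under the corresponding distribution. The sample has at most $8\alpha n$ non-null examples with probability at least $7/8$. So on some sample with this few non-null examples, $E_\sigma$ has probability at least $3/4$.

By privacy, $E_\sigma$ has probability at least $\frac34e^{-8\alpha n\varepsilon}$ on the all-null sample. Disjointness now gives

$$8\alpha n\varepsilon\ge\log(3|\Sigma|/4)\ge\tfrac12\log|\Sigma|\ge V/16,$$

which contradicts the choice of $\alpha$. Together with the VC bound, this proves (c). $\square$

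## F Intermediate Results

This appendix collects the lemmas used above.

**Lemma 1.** Let $m$ be odd, $w=\sin(\pi/(2m))$, and $\zeta\in\mathbb C$.

(a) If $|\zeta|=w$, then $|\mathsf T_m(\zeta)|\ge1$.

(b) If $|\zeta|\le1/2$ and $|\operatorname{Im}\zeta|\le1.1w$, then $|\mathsf T_m(\zeta)|\le4$.

*Proof.* Since $m$ is odd, $\mathsf T_m(\sin u)=\pm\sin(mu)$. Also $\mathsf T_m(\zeta)=2^{m-1}\zeta\prod_a(\zeta^2-t_a^2)$, where $t_a$ ranges over the positive zeros. The inequality $|\zeta^2-t_a^2|\ge\big||\zeta|^2-t_a^2\big|$ gives $|\mathsf T_m(\zeta)|\ge|\mathsf T_m(|\zeta|)|$. Since $|\mathsf T_m(w)|=1$, (a) follows.

On the disc $|\zeta|\le1/2$, the derivative of $\arcsin$ has modulus at most $2/\sqrt3$, and $\arcsin$ is real at real points. Hence $|\operatorname{Im}\arcsin\zeta|\le(2/\sqrt3)|\operatorname{Im}\zeta|$. Using $|\sin u|\le\cosh(\operatorname{Im}u)$ and $mw\le\pi/2$, we get

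$$|\mathsf T_m(\zeta)|\le\cosh(1.1\pi/\sqrt3)\le\cosh2<4.\qquad\square$$

The next lemma is a weighted version of the localization estimates of Herbort (1999) and Błocki (2014). Its proof is the convexity argument of Berndtsson and Lempert (2016). Nazarov (2012) earlier used Bergman kernels to obtain bounds in convex geometry that lose only a constant factor per dimension.

**Lemma 2.** Let $g:\mathbb C^s\to[0,\infty)$ be continuous, with $g(z)\le A\|z-z_0\|$ near $z_0$. Suppose that $\log\max\{1,e^{\operatorname{Re}\tau}g(z)\}$ is psh on $\mathbb C\times\mathbb C^s$. Let $d\nu=(1+\|z\|^2)^{-s-1}dz$. Then some entire function $P$ satisfies

$$\int\frac{|P|^2\,d\nu}{\max\{1,g\}^{4s}}=1\qquad\text{and}\qquad\int_{\{g<1\}}|P|^2d\nu\ge\frac12.$$

*Proof.* For real $t$, put $d\nu_t=\max\{1,e^tg\}^{-4s}d\nu$ and $K(t)=K_{\nu_t}(z_0)$. The measure $\nu$ is finite, so constants belong to $A^2(\nu_t)$ and $0<K(t)<\infty$. The weight

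$$\varphi(\tau,z)=4s\log\max\{1,e^{\operatorname{Re}\tau}g(z)\}+(s+1)\log(1+\|z\|^2)$$

is psh. By Fact 1, $\log K(\operatorname{Re}\tau)$ is subharmonic in $\tau$. Thus $\log K(t)$ is convex in $t$.

Choose $c>0$ so small that, for every $t\ge0$, we have $e^tg\le1$ on the Euclidean ball of radius $ce^{-t}$ about $z_0$. On that ball, the density of $\nu_t$ is bounded below independently of $t$. The mean value inequality then gives $K(t)\le A'e^{2st}$ for $t\ge0$, with $A'$ independent of $t$.

The function $\log K(t)-2st$ is therefore convex and bounded above on $[0,\infty)$. Such a function is nonincreasing, so

$$K(t)\le e^{2st}K(0)\quad\text{for all }t\ge0. \tag{10}$$

Let $P$ attain the maximum defining $K(0)$, so that $\int|P|^2d\nu_0=1$. Put

$$\beta=\int_{\{g<1\}}|P|^2d\nu_0=\int_{\{g<1\}}|P|^2d\nu.$$

For $t>0$, we have $\nu_t=e^{-4st}\nu_0$ on $\{g\ge1\}$ and $\nu_t\le\nu_0$ elsewhere. By (10),

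$$K(0)=|P(z_0)|^2\le K(t)\int|P|^2d\nu_t\le e^{2st}K(0)\big(\beta+(1-\beta)e^{-4st}\big).$$

With $u=e^{-2st}\in(0,1)$, this reads $u\le\beta+(1-\beta)u^2$, or $\beta\ge u/(1+u)$. Letting $t\downarrow0$ gives $\beta\ge1/2$. $\square$

**Lemma 3.** Let $a\ge0$. If $P$ is entire on $\mathbb C^s$ and $\int|P|^2(1+\|z\|)^{-2a-2s}dz<\infty$, then $P$ is a polynomial of degree at most $a$.

*Proof.* Apply the mean value inequality on the ball of radius $R=1+\|z\|$ about $z$. The weight on this ball is at least $(2R)^{-2a-2s}$, and its volume is proportional to $R^{2s}$. Hence $|P(z)|\le A''(1+\|z\|)^a$ for some $A''$ independent of $z$. Cauchy's estimates finish the proof. $\square$

**Lemma 4.** Let $\mathcal F$ be a bounded polynomial model, and let $B=(4C_0D)^s$, so that $\log B\le13\kappa$. There is a tree of nested partitions of $\mathcal F$, with root $\mathcal F$, in which each cell has at most $B$ children and each cell of level $j$ has diameter at most $\delta_j=2^{1-j}$. We fix one member of each cell as its representative.

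*Proof.* The root has diameter at most $2$. A cell of level $j$ lies in the ball of radius $\delta_j$ about any of its members. By Theorem 2, it has a maximal $(\delta_j/4)$-packing with at most $B$ points. Assign every member of the cell to a nearest packing point. The resulting children have diameter at most $\delta_j/2$. $\square$
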